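\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\BP}{\widehat{\sigma}_{\rm BP}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Short Proof of Density Evolution in the\\ Degree-correlated Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the stochastic block model with two clusters, edge probabilities $a/n$ and $c/n$ inside them and $b/n$ between them, where $a=b+\mu\sqrt b$, $c=b+\nu\sqrt b$, $b\to\infty$ and $b=n^{o(1)}$. Mossel and Xu found the limiting error of local belief propagation in this model, bounded the error of every estimator from below, and showed that the two agree for balanced clusters when $\mu\ne\nu$. We give a short, self-contained proof of their theorem in its full generality. One relative entropy bound carries the problem from the graph to a tree, one exact formula for a Laplace transform gives the Gaussian limit on the tree, and one Gaussian shift gives the monotonicity and concavity of the limiting recursion.
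\end{abstract}

\section{Introduction}

The stochastic block model is a basic test case for clustering in statistics \cite{HLL}, computer science \cite{DF} and statistical physics \cite{DKMZ}. In its binary form, each of $n$ vertices carries a hidden sign, and an edge appears with probability $a/n$, $b/n$ or $c/n$ according to whether two, one or none of its endpoints are positive. For balanced clusters and $a=c$, three goals have sharp thresholds:
\begin{itemize}
\item \emph{Exact recovery.} For $a=\alpha\log n$ and $b=\beta\log n$, the threshold for finding the whole partition is $(\sqrt\alpha-\sqrt\beta)^2=2$ \cite{ABH,MNScons}.
\item \emph{Weak consistency.} All but $o(n)$ vertices can be placed correctly precisely when $(a-b)^2/(a+b)$ diverges \cite{MNScons}.
\item \emph{Correlated recovery.} For constant $a$ and $b$, one can beat a random guess precisely when $(a-b)^2>2(a+b)$ \cite{MNS,MNSproof,Mas}.
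\end{itemize}

Between the last two thresholds the best estimator errs on a constant fraction of the vertices, and one would like to know the constant. Mossel and Xu \cite{MX} studied this question for arbitrary fixed cluster proportions in the regime
\begin{equation}\label{eq:regime}
a=b+\mu\sqrt b,\qquad c=b+\nu\sqrt b,\qquad b\to\infty,\qquad b=n^{o(1)},
\end{equation}
with $\mu,\nu$ fixed. Their main theorem \cite[Theorem 2.2]{MX} gives the answer in terms of a scalar recursion. The smallest fixed point determines the error of local belief propagation (BP), and the largest gives a lower bound for all estimators. For balanced clusters with $\mu\ne\nu$ the two fixed points coincide.

In this paper we reprove that theorem. We keep the plan of \cite{MX}, which is to pass to a Galton-Watson tree, take a Gaussian limit and study the fixed points. Each of the three steps becomes a single calculation.

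First, the usual passage to the tree, due to Mossel, Neeman and Sly \cite{MNS}, has two parts. One couples a neighborhood with a branching process by exploring it. One then shows that, given the boundary labels, the rest of the graph says almost nothing about the root. In \cite{MX} the first part is quoted (Lemma 3.5) and the second is extended to unequal degrees (Lemma A.1). Later work follows the same scheme \cite{CS,GP}. We instead build a graph around a given tree and show that its law has relative entropy $o(1)$ with respect to the block model. This does the work of both parts. It needs no exploration process, no concentration of the cluster sizes and no estimate of a posterior on the graph.

Second, following the density evolution method of \cite{Mon}, the proof in \cite{MX} expands the mean and the variance of a belief separately and applies a Berry-Esseen inequality for Poisson sums, with an extra base case for revealed labels (Lemmas 4.1, 4.2 and A.2). The treatment of equal degrees in \cite{CLM} likewise combines Taylor expansions with a separate central limit theorem. We write down the Laplace transform of the belief exactly. The terms of order zero and one cancel identically, and the quadratic term gives the mean, the variance and normality together.

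Third, concavity of the balanced recursion is proved in \cite{MX} by moment identities and stochastic dominance, and in \cite{DAM} by a second differentiation. We write the first derivative in a form that is visibly positive and, in the balanced case, visibly decreasing.

\paragraph*{Related Work}
The tools behind these calculations are not new. Splitting the probability of a graph into factors inside and outside a neighborhood comes from \cite{MNS,MX}, and comparing a random structure with a planted version through their likelihood ratio is a common device. Our Laplace transform is the classical Hellinger integral of two Poisson processes, which Liese and Lorz \cite{LL} use to study asymptotic normality of log likelihood ratios. Hajek, Wu and Xu \cite{HWX} track exponential moments of beliefs in the single community model, while using the Berry-Esseen inequality for their Gaussian limit. Writing the recursion as the second moment of a posterior mean is standard in low-rank matrix estimation \cite{DAM,LM}. The Gaussian shift is familiar from spin glasses on the Nishimori line \cite[Appendix C]{GNS}. Our proofs quote none of these papers.

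\section{Model and Main Results}

Fix $\rho\in(0,1)$ and let $\bar\rho=1-\rho$. We identify the labels $\pm$ with $\pm1$ and write
\[
\pi_+=\rho,\quad \pi_-=\bar\rho,\qquad K_{++}=a,\quad K_{+-}=K_{-+}=b,\quad K_{--}=c,\qquad d_x=\sum_{y=\pm}\pi_yK_{xy}.
\]
The labels $\sigma_1,\dots,\sigma_n$ are i.i.d.\ with law $\pi$. Given the labels, the graph $G$ on $[n]=\{1,\dots,n\}$ contains each edge $\{i,j\}$ independently with probability $K_{\sigma_i\sigma_j}/n$.

\begin{definition}
The \emph{error} of an estimator $\widehat\sigma=\widehat\sigma(G)$ is $p_G(\widehat\sigma)=\frac1n\sum_{i}\Prob\{\widehat\sigma_i\ne\sigma_i\}$. Its minimum over all estimators is denoted by $p_G^*$.
\end{definition}

\subsection{Local Belief Propagation Algorithm}

Set
\[
\varphi=\frac12\log\frac{\rho}{\bar\rho},\qquad
F(z)=\frac12\log\frac{e^{2z}\rho a+\bar\rho b}{e^{2z}\rho b+\bar\rho c},
\]
and write $\partial i$ for the neighbors of $i$. Starting from $R^0_{i\to j}=0$, BP computes for $t\ge1$ the messages and beliefs
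\begin{equation}\label{eq:BP}
R^t_{i\to j}=\frac{d_--d_+}{2}+\sum_{\ell\in\partial i\setminus\{j\}}F(R^{t-1}_{\ell\to i}),\qquad
R^t_{i}=\frac{d_--d_+}{2}+\sum_{\ell\in\partial i}F(R^{t-1}_{\ell\to i}).
\end{equation}
The estimator $\BP^t$ labels $i$ with $+$ if $R_i^t\ge-\varphi$, and with $-$ otherwise.

\subsection{Main Results}

Let $Z\sim\calN(0,1)$ and $Q(x)=\Prob\{Z>x\}$. For $v\ge0$ define
\[
h(v)=\E\tanh(v+\sqrt vZ+\varphi),\qquad \Phi(v)=\theta+\lambda h(v),
\]
where $\lambda=\frac{\rho(\mu+\nu)^2}{8}$ and $\theta=\frac{\rho(\mu-\nu)^2}{8}+\frac{(1-2\rho)\nu^2}{4}$. Define also
\[
\calE(v)=\rho\,Q\Big(\frac{v+\varphi}{\sqrt v}\Big)+\bar\rho\,Q\Big(\frac{v-\varphi}{\sqrt v}\Big),
\]
extended continuously by $\calE(0)=\min\{\rho,\bar\rho\}$.

\begin{theorem}[Mossel and Xu]\label{thm:main}
Fix $\rho\in(0,1)$ and $\mu,\nu\in\mathbb R$, and assume \eqref{eq:regime}. The map $\Phi$ has a smallest fixed point $\underline v$ and a largest fixed point $\overline v$, and
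\[
\frac{(\rho\mu-\bar\rho\nu)^2}{4}\le\underline v\le\overline v\le\frac{\rho\mu^2+\bar\rho\nu^2}{4}.
\]
The sequence $v_0=0$, $v_{t+1}=\Phi(v_t)$ converges to $\underline v$, and for every $t\ge1$,
\[
\lim_{n\to\infty}p_G(\BP^t)=\calE(v_t),\qquad \liminf_{n\to\infty}p_G^*\ge\calE(\overline v).
\]
If $\rho=1/2$ and $\mu\ne\nu$, then $\Phi(v)=\frac{(\mu-\nu)^2}{16}+\frac{(\mu+\nu)^2}{16}\E\tanh(v+\sqrt vZ)$ has exactly one fixed point $v^*$, and
\[
\lim_{t\to\infty}\lim_{n\to\infty}p_G(\BP^t)=\lim_{n\to\infty}p_G^*=Q(\sqrt{v^*}).
\]
\end{theorem}

A few more lines extend the last assertion to a range of unbalanced models. This extension is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:unbalanced}
In the setting of Theorem~\ref{thm:main}, suppose that $2(\rho\mu^2+\bar\rho\nu^2)>\sqrt{\rho\bar\rho}\,(\mu+\nu)^2$. Then $\Phi$ has exactly one fixed point $v^*$, and $\lim_{t}\lim_{n}p_G(\BP^t)=\lim_{n}p_G^*=\calE(v^*)$.
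\end{proposition}

The hypothesis holds for the single community model $\nu=0\ne\mu$ when $\rho>1/5$. It also holds when $\mu=\nu\ne0$ and $\rho\ne1/2$, the case of \cite[Conjecture 2.4]{MX}. In that case $\Phi$ is also the recursion of the symmetric model with noisy side information \cite{MXside}, for which Yu and Polyanskiy \cite[Section IV-C]{YP} have already proved uniqueness by comparing channels.

The paper \cite{MX} also has a companion result for $\rho=1/2$ and $\mu=\nu$, in which BP is started from the output of a global algorithm. We do not treat that result here.

\subsection{Proof Ideas}

Two observations account for most of the savings.
\begin{itemize}
\item Someone who sees a tree of depth $t$ and its boundary labels can complete it to a random graph on $n$ vertices without knowing any other label in the tree. The outcome is almost a sample from the block model. Every estimator for the graph is therefore an estimator for the tree, with almost the same error.
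\item The subtrees below the root form a Poisson process. The two root labels give two intensities, each of mass about $b$, whose ratio is $1+O(b^{-1/2})$. The log likelihood ratio of two such processes is asymptotically Gaussian, and its variance is the $\chi^2$-distance between the intensities.
\end{itemize}

\subsection{Notation and Organization of the Paper}

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\rho,\mu,\nu,t$ fixed. We take $n$ so large that $0<K_{xy}\le2b\le n/2$ for all $x,y$. Functions such as $F$ and $\tanh$ are extended to $[-\infty,\infty]$ by continuity.

Beyond elementary probability and calculus we use two textbook facts. Pinsker's inequality bounds the total variation distance between two laws $\widetilde P$ and $P$ by $\sqrt{D/2}$, where $D=\E_{\widetilde P}\log(\widetilde P/P)$. L\'evy's continuity theorem says that real random variables converge in distribution to $Y$ if their characteristic functions converge pointwise to that of $Y$.

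Section~\ref{sec:tree} reduces the problem to a tree. Section~\ref{sec:gauss} takes the Gaussian limit and proves Theorem~\ref{thm:main}. Appendix~\ref{app} contains the three calculations described in the introduction.

\section{Inference Problems on the Galton-Watson Tree}\label{sec:tree}

\begin{definition}\label{def:tree}
Give a root $u$ a label $\tau_u$ with law $\pi$. Recursively and independently, each vertex with label $x$ has an ordered list of $\Pois(d_x)$ children, whose labels are i.i.d.\ and equal to $y$ with probability $\pi_yK_{xy}/d_x$. Let $T^t$ be the unlabeled tree up to depth $t$, and let $\partial T^t$ be its set of vertices of depth $t$.
\end{definition}

\begin{definition}
In the \emph{free problem} one observes $X_t=T^t$. In the \emph{boundary problem} one observes $X_t=(T^t,\tau_{\partial T^t})$. The least probability of error in guessing $\tau_u$ from $X_t$ is denoted by $q^*_t$ in the first problem and by $p^*_t$ in the second.
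\end{definition}

We treat the two problems together. Let $P^t$ be the law of $X_t$, and let $P_x^t$ be its law given $\tau_u=x$. For $\omega$ in the countable support of $P^t$, put
\[
L_t(\omega)=\frac12\log\frac{P_+^t(\omega)}{P_-^t(\omega)},\qquad
m_x(\omega)=\sum_{y=\pm}\pi_yK_{xy}P_y^t(\omega).
\]
The measure $m_x$ has total mass $d_x$. We also write $L_t$ for the random variable $L_t(X_t)$. Thus $L_0=0$ in the free problem and $L_0=\tau_u\cdot\infty$ in the boundary problem. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\Prob\{\tau_u=+\mid X_t\}=f(L_t),\qquad\text{where}\quad f(z)=\frac{1+\tanh(z+\varphi)}{2}.
\end{equation}
So it is optimal, even among randomized rules, to guess $+$ exactly when $L_t\ge-\varphi$. The error of this rule is $\E\min\{f(L_t),1-f(L_t)\}$.

The observation $X_{t+1}$ is the list $(\omega_1,\dots,\omega_N)$ of the depth $t$ observations rooted at the children of $u$.

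\begin{lemma}\label{lem:recursion}
In both problems, for $t\ge0$,
\begin{align}
P_x^{t+1}(\omega_1,\dots,\omega_N)&=\frac{e^{-d_x}}{N!}\prod_{j=1}^Nm_x(\omega_j),\label{eq:poisson}\\
L_{t+1}(\omega_1,\dots,\omega_N)&=\frac{d_--d_+}{2}+\sum_{j=1}^NF(L_t(\omega_j)).\label{eq:recursion}
\end{align}
\end{lemma}

\begin{proof}
Given $\tau_u=x$, the list has $\Pois(d_x)$ entries, which are i.i.d.\ with law $m_x/d_x$. This is \eqref{eq:poisson}. Taking the ratio of the cases $x=\pm$ and using $m_+/m_-=e^{2F(L_t)}$ gives \eqref{eq:recursion}.
\end{proof}

\subsection{From the Tree Problems to the Graph Problem}

Fix $t\ge1$ and $u\in[n]$. Let $I$ be the set of vertices of $T^t$ of depth less than $t$, and let $\calS$ be the event that $T^t$ has at most $n^{1/3}$ vertices. The expected number of vertices is at most $\sum_{k=0}^t(2b)^k=n^{o(1)}$, so $\Prob\{\calS\}\to1$ by Markov's inequality. Build a labeled graph on $[n]$ in three steps.
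\begin{enumerate}
\item Draw $T^t$ and its labels conditionally on $\calS$. Place the root at $u$, and place the other vertices in $[n]\setminus\{u\}$ by a uniformly random injection. Keep their labels and the tree edges.
\item Give the remaining elements of $[n]$ i.i.d.\ labels with law $\pi$. Call the full labeling $\sigma$.
\item Join each pair $\{i,j\}$ disjoint from $I$ independently with probability $K_{\sigma_i\sigma_j}/n$. Call the resulting graph $G$.
\end{enumerate}
Let $\widetilde P$ be the law of $(G,\sigma)$ under this construction, and let $P$ be its law under the block model.

\begin{lemma}\label{lem:plant}
The total variation distance between $\widetilde P$ and $P$ tends to $0$.
\end{lemma}

Both comparisons between the graph and the tree follow from this one statement.

\begin{lemma}\label{lem:transfer}
For fixed $t\ge1$, we have $p_G(\BP^t)=q_t^*+o(1)$ and $p_G^*\ge p_t^*-o(1)$.
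\end{lemma}

\begin{proof}
By Lemma~\ref{lem:plant} we may compute the probability of an error at $u$ under $\widetilde P$. This costs $o(1)$, uniformly in $u$ and in the estimator.

The belief $R_u^t$ uses only the edges that meet $I$, and these are the edges of $T^t$. Comparing \eqref{eq:BP} with \eqref{eq:recursion} shows that $R_u^t$ is the variable $L_t$ of the free problem. So BP applies the optimal rule of that problem.

Step 3 reads no label in $I$. Hence $G$ is generated from $(T^t,\tau_{\partial T^t})$ and independent randomness, and any $\widehat\sigma_u(G)$ is a randomized rule for the boundary problem. We let this rule guess arbitrarily outside $\calS$.

In both cases, dropping the conditioning on $\calS$ changes the error by at most $1-\Prob\{\calS\}=o(1)$. Averaging over $u$ completes the proof.
\end{proof}

\section{Gaussian Density Evolution}\label{sec:gauss}

The limit of both tree problems is the problem of guessing a label $\tau$ with law $\pi$ from
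\[
Y_v=v\tau+\sqrt v\,Z,
\]
where $Z$ is independent of $\tau$. We allow $v=\infty$, with $Y_\infty=\tau\cdot\infty$, $h(\infty)=1$ and $\Phi(\infty)=\theta+\lambda$. Half the log likelihood ratio of $Y_v$ is $Y_v$ itself, so $\Prob\{\tau=+\mid Y_v\}=f(Y_v)$. The optimal rule compares $Y_v$ with $-\varphi$, and its error is
\begin{equation}\label{eq:error}
\E\min\{f(Y_v),1-f(Y_v)\}=\calE(v),\qquad 0\le v<\infty.
\end{equation}

The map $\Phi$ is a second moment in this problem. Let
\[
g=\mu f-\nu(1-f)=(\mu+\nu)f-\nu.
\]
Because $f(Y_v)$ is a posterior probability, $\E f(Y_v)=\rho$ and $\E[f(Y_v)^2]=\E[f(Y_v)\mathbf 1_{\{\tau=+\}}]=\rho(1+h(v))/2$. Therefore, for $0\le v\le\infty$,
\begin{equation}\label{eq:Phi}
\frac14\E[g(Y_v)^2]=\frac{\rho(\mu+\nu)^2}{8}\big(1+h(v)\big)-\frac{\rho\nu(\mu+\nu)}{2}+\frac{\nu^2}{4}=\Phi(v).
\end{equation}
In particular,
\begin{equation}\label{eq:ends}
\Phi(0)=\frac{(\rho\mu-\bar\rho\nu)^2}{4},\qquad \Phi(\infty)=\frac{\rho\mu^2+\bar\rho\nu^2}{4}.
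\end{equation}

Alongside $(v_t)$, define $w_0=\infty$ and $w_{t+1}=\Phi(w_t)$. The next lemma identifies the limiting beliefs.

\begin{lemma}\label{lem:clt}
For fixed $t\ge0$, as $n\to\infty$, $L_t$ converges in distribution to $Y_{v_t}$ in the free problem and to $Y_{w_t}$ in the boundary problem.
\end{lemma}

The last ingredient describes the shape of $h$.

\begin{lemma}\label{lem:h}
The function $h$ is continuous on $[0,\infty)$, and for $v>0$,
\begin{equation}\label{eq:h}
1-h(v)=e^{-\varphi-v/2}\,\E\sech(\varphi+\sqrt vZ),\qquad
h'(v)=e^{-\varphi-v/2}\,\E\sech^3(\varphi+\sqrt vZ).
\end{equation}
Consequently $h$ is increasing, and it is concave when $\varphi=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:h} and \eqref{eq:ends}, $\Phi$ is a non-decreasing map from $[0,\infty]$ to $[0,\infty)$, continuous on $[0,\infty)$. Since $v_0\le v_1$ and $w_0\ge w_1$, induction shows that $(v_t)$ is non-decreasing, that $(w_t)$ is non-increasing, and that every fixed point lies in $[v_t,w_t]$. The two limits are finite, so they are fixed points by continuity. Hence they are $\underline v$ and $\overline v$. By \eqref{eq:ends}, the inequalities $v_1\le\underline v\le\overline v\le w_1$ are the stated bounds.

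The function $\min\{f,1-f\}$ is bounded and continuous. So Lemma~\ref{lem:clt} and \eqref{eq:error} give $q_t^*\to\calE(v_t)$ and $p_t^*\to\calE(w_t)$ for each $t\ge1$. By Lemma~\ref{lem:transfer},
\[
\calE(w_t)\le\liminf_{n\to\infty}p_G^*\le\limsup_{n\to\infty}p_G^*\le\lim_{n\to\infty}p_G(\BP^t)=\calE(v_t).
\]
Letting $t\to\infty$ yields
\begin{equation}\label{eq:sandwich}
\calE(\overline v)\le\liminf_{n\to\infty}p_G^*\le\limsup_{n\to\infty}p_G^*\le\lim_{t\to\infty}\lim_{n\to\infty}p_G(\BP^t)=\calE(\underline v).
\end{equation}

Now let $\rho=1/2$ and $\mu\ne\nu$. Then $\Phi$ is concave and $\Phi(0)>0$, so $0$ is not a fixed point and
\[
\frac{\Phi(v)}{v}=\frac{\Phi(0)}{v}+\frac{\Phi(v)-\Phi(0)}{v}
\]
is strictly decreasing on $(0,\infty)$. Thus $\underline v=\overline v=v^*$, and all terms of \eqref{eq:sandwich} equal $\calE(v^*)=Q(\sqrt{v^*})$.
\end{proof}

\subsection{Unbalanced Case}

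\begin{proof}[Proof of Proposition~\ref{prop:unbalanced}]
By \eqref{eq:ends}, the hypothesis says that $\theta+\lambda>\lambda e^{-\varphi}$. In particular $\Phi(0)=\theta+\lambda-\lambda e^{-\varphi}\sech\varphi>0$.

Fix $v>0$ and let $\psi=\sech+v\sech^3$, a decreasing function of the absolute value of its argument. Among intervals of a given length, the centered one has the largest Gaussian measure, so $\E\psi(\varphi+\sqrt vZ)\le\E\psi(\sqrt vZ)$. Write $h_0$ for $h$ with $\varphi=0$. It is concave and vanishes at $0$, so $vh_0'(v)\le h_0(v)$. Applying \eqref{eq:h} to $h$ and to $h_0$,
\[
1-h(v)+vh'(v)=e^{-\varphi-v/2}\,\E\psi(\varphi+\sqrt vZ)\le e^{-\varphi}\big(1-h_0(v)+vh_0'(v)\big)\le e^{-\varphi}.
\]
Hence $\Phi(v)-v\Phi'(v)\ge\theta+\lambda-\lambda e^{-\varphi}>0$. So $\Phi(v)/v$ is strictly decreasing, the fixed point is unique, and \eqref{eq:sandwich} gives the limits.
\end{proof}

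\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:plant}}

By Definition~\ref{def:tree}, an ordered labeled tree in which each $i\in I$ has $N_i$ children occurs with probability
\[
\prod_{\text{vertices }i}\pi_{\tau_i}\ \prod_{\text{edges }\{i,j\}}K_{\tau_i\tau_j}\ \prod_{i\in I}\frac{e^{-d_{\tau_i}}}{N_i!}.
\]
If the tree has $k$ edges, each injection in Step 1 has probability $\prod_{\ell=1}^k(n-\ell)^{-1}$.

Let $(G,\sigma)$ be an outcome of the construction. Then $I$ is the set of vertices at distance less than $t$ from $u$ in $G$, and the tree edges are the edges of $G$ that meet $I$. So $(G,\sigma)$ determines the outcome of Step 1 up to the order of siblings, and the $\prod_{i\in I}N_i!$ possible orders cancel the factorials. In the ratio $\widetilde P/P$, the factors $\pi_{\sigma_i}$ cancel, as do the factors from pairs disjoint from $I$. Each tree edge contributes $K_{\sigma_i\sigma_j}/(K_{\sigma_i\sigma_j}/n)=n$. What remains is
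\[
\frac{\widetilde P(G,\sigma)}{P(G,\sigma)}
=\frac{1}{\Prob\{\calS\}}\cdot\prod_{\ell=1}^k\frac{n}{n-\ell}\cdot\prod_{i\in I}e^{-d_{\sigma_i}}\cdot
\prod_{\substack{\text{non-edges }\{i,j\}\\ \text{meeting }I}}\Big(1-\frac{K_{\sigma_i\sigma_j}}{n}\Big)^{-1}.
\]
The first two factors are $1+o(1)$, since $k\le n^{1/3}$. The last product only grows if we extend it to all $(i,j)\in I\times[n]$. We then apply $-\log(1-z)\le z+z^2$, valid for $0\le z\le1/2$. The squares sum to at most $4b^2|I|/n=o(1)$. Thus, uniformly over all outcomes,
\[
\log\frac{\widetilde P(G,\sigma)}{P(G,\sigma)}\le o(1)+\frac1n\sum_{i\in I}\sum_{j\in[n]}\big(K_{\sigma_i\sigma_j}-d_{\sigma_i}\big).
\]
Take expectations under $\widetilde P$. Given Step 1, a vertex $j$ outside the tree has a label with law $\pi$, so its terms have mean zero by the definition of $d_x$. There are at most $n^{2/3}$ other terms, each at most $2b$. Hence
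\[
\E_{\widetilde P}\log(\widetilde P/P)\le o(1)+2bn^{-1/3}=o(1),
\]
and Pinsker's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}

We use induction on $t$, with convergence in distribution understood on $[-\infty,\infty]$. At $t=0$, the variable $L_0$ has exactly the law of $Y_0$ in the free problem and of $Y_\infty$ in the boundary problem. Suppose that $L_t$ converges to $Y_v$ for some $v\in[0,\infty]$. We show that $L_{t+1}$ converges to $Y_{\Phi(v)}$.

By \eqref{eq:bayes}, $\rho P_+^t=f(L_t)P^t$ and $\bar\rho P_-^t=(1-f(L_t))P^t$ as functions of $\omega$. So \eqref{eq:regime} gives
\[
m_+=\big(b+\mu\sqrt b\,f(L_t)\big)P^t,\qquad m_-=\big(b+\nu\sqrt b\,(1-f(L_t))\big)P^t.
\]
Put $r=m_+/m_-$. Since $0\le f\le1$, we have, uniformly in $\omega$,
\begin{equation}\label{eq:ratio}
m_-=\big(b+O(\sqrt b)\big)P^t,\qquad r-1=\frac{g(L_t)}{\sqrt b}+O(b^{-1}).
\end{equation}

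Fix $s\in\mathbb C$. By Lemma~\ref{lem:recursion},
\begin{align*}
\E\big[e^{2sL_{t+1}}\mid\tau_u=-\big]
&=e^{s(d_--d_+)}\sum_{N\ge0}\frac{e^{-d_-}}{N!}\Big(\sum_\omega m_-r^s\Big)^N\\
&=\exp\Big(\sum_\omega m_-\big(r^s-1-s(r-1)\big)\Big),
\end{align*}
where we used $\sum_\omega m_-=d_-$ and $\sum_\omega m_-r=d_+$. The sums converge absolutely because $r$ is bounded away from $0$ and $\infty$. Now $r^s-1-s(r-1)=\frac{s(s-1)}{2}(r-1)^2+O(|r-1|^3)$, so by \eqref{eq:ratio} the exponent equals
\[
\frac{s(s-1)}{2}\,\E[g(L_t)^2]+O(b^{-1/2}).
\]
As $g$ is bounded and continuous on $[-\infty,\infty]$, the induction hypothesis and \eqref{eq:Phi} show that this tends to $2s(s-1)\Phi(v)$.

Since $P_+^{t+1}=e^{2L_{t+1}}P_-^{t+1}$, conditioning on $\tau_u=+$ instead replaces $s$ by $s+1$. Therefore
\[
\E\big[e^{2sL_{t+1}}\mid\tau_u=\pm\big]\longrightarrow e^{2s(s\pm1)\Phi(v)}=\E\big[e^{2sY_{\Phi(v)}}\mid\tau=\pm\big].
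\]
Average over the label, take $s$ purely imaginary, and apply L\'evy's continuity theorem. \qed

\subsection{Proof of Lemma~\ref{lem:h}}

Bounded convergence gives continuity. For $v>0$, the law $\calN(v,v)$ has density $y\mapsto e^{y-v/2}$ with respect to $\calN(0,v)$, and $1-\tanh x=e^{-x}\sech x$. Hence
\[
1-h(v)=\E\Big[e^{\sqrt vZ-v/2}\,e^{-\varphi-\sqrt vZ}\sech(\varphi+\sqrt vZ)\Big]=e^{-\varphi-v/2}\,\E\sech(\varphi+\sqrt vZ).
\]
The derivatives of $\sech$ are bounded, so we may differentiate under the expectation and integrate by parts:
\[
\frac{\mathrm d}{\mathrm dv}\E\sech(\varphi+\sqrt vZ)=\frac{1}{2\sqrt v}\E\big[Z\sech'(\varphi+\sqrt vZ)\big]=\frac12\E\sech''(\varphi+\sqrt vZ).
\]
Since $\sech''=\sech-2\sech^3$, the product rule gives the formula for $h'$ in \eqref{eq:h}, which is positive. When $\varphi=0$ it reads $h'(v)=e^{-v/2}\,\E\sech^3(\sqrt v\,|Z|)$, a product of two positive decreasing functions of $v$. \qed

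\end{document}
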